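# The Exact Cost Of Unbiased Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fox-Roberts and Rosten (2014) showed that unlabelled data can multiply the approximation error of a maximum likelihood generative model by at most $1/\lambda$, where $\lambda$ is the labelled proportion, and that a reweighted likelihood removes this bias asymptotically. We determine the exact cost of removing it. For smooth parametric models and every bias factor $C\geq1$, we find the smallest leading constant of the Kullback-Leibler estimation error that can be guaranteed uniformly over all underlying distributions, and we construct an estimator attaining it. In the unbiased case with plentiful unlabelled data, a parameter direction in which the features carry a fraction $\kappa$ of the Fisher information costs $(1-\sqrt\kappa)^2/(2n)$, where $n$ is the number of labels. Every method that returns a member of the model pays at least $(1-\kappa)/(2n)$. This includes the reweighted likelihood and its semiparametrically efficient successors, and the ratio of the two costs is unbounded. We also show that the full efficiency of maximum likelihood is compatible with the bias factor $(1+\lambda)^2/(4\lambda)$, and in general with no smaller one.

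**Keywords:** semi-supervised, generative model, Kullback-Leibler, misspecification, minimax bounds

## 1. Introduction

A generative model describes the features as well as the labels, so unlabelled samples carry information about its parameters. If the model is wrong, this information can point to the wrong parameters. A learner must therefore decide how far to trust the model.

Suppose that we observe $N$ samples from a distribution $P$, of which $n$ are labelled, with $n/N\to\lambda$. For a model $p_\theta(x,y)$, $\theta\in\Theta$, the approximation error is

$$D^\star(P)=\inf_{\theta\in\Theta}KL(P\|P_\theta).$$

Maximum likelihood (ML) learning maximises

$$\sum_{i=1}^{n}\log p_\theta(y_i|x_i)+\sum_{i=1}^{N}\log p_\theta(x_i).\tag{1}$$

Fox-Roberts and Rosten (2014, Theorem 7) proved that its limiting solution has divergence at most $D^\star(P)/\lambda$. Their main result (Theorem 10) is that maximising

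$$\frac1n\sum_{i=1}^{n}\log p_\theta(y_i|x_i)+\frac1N\sum_{i=1}^{N}\log p_\theta(x_i)\tag{2}$$

minimises an asymptotically unbiased estimate of $KL(P\|P_\theta)$. The limiting divergence is then $D^\star(P)$ itself, at the price of a larger estimation error when the model is correct.

These results suggest asking for which pairs $(C,K)$ some estimator $\hat P$ satisfies

$$E\,KL(P\|\hat P)\leq C\,D^\star(P)+\frac{K+o(1)}{2n}\qquad\text{uniformly over all }P.\tag{3}$$

We call $C$ the bias factor, so that $C=1$ corresponds to unbiased learning. This paper finds the smallest $K$ for every $C\geq1$ and every $\lambda\in[0,1]$. It is the maximum over $\Theta$ of a sum with one term per parameter direction. Each term depends on the fraction $\kappa$ of the Fisher information in that direction which the features carry. For $C=1$ the term is

$$1-\kappa+\lambda\kappa-2\Big(\sqrt{\kappa+\lambda^2(1-\kappa)}-\kappa-\lambda(1-\kappa)\Big).$$

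The first part, $1-\kappa+\lambda\kappa$, is a lower bound for Equation (2) and for every other method that returns some $P_{\hat\theta}$. The subtracted part is positive whenever $0<\kappa<1$ and $\lambda<1$. We gain it by giving the marginal and the conditional separate parameters, coupled with exactly the right strength.

We require the model to be smooth, which Fox-Roberts and Rosten did not need for their statements about objective functions. Nothing is required of $P$, and the parameters need not be identifiable from the features.

## 2. Previous Work

For a correct model, Dillon et al. (2010) derive the asymptotic variance of the maximiser of Equation (1), and Zhu (2020) relates learning rates to the joint and marginal Fisher information. Cozman et al. (2003) describe how the limit moves with $\lambda$ when the model is incorrect. The two theorems of Fox-Roberts and Rosten (2014) quoted above are the closest to our problem.

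Other work seeks to keep the supervised target while lowering the variance. Sokolovska et al. (2008) and Kawakita and Kanamori (2013) reweight the labelled samples. Schmutz et al. (2023) and Angelopoulos et al. (2023) add control variates. Xu et al. (2025) derive and attain the semiparametric efficiency bound for general semi-supervised problems, and Lee and Kim (2026) study when prediction-powered inference attains it. In a different direction, Loog (2016) guarantees that the likelihood of the fully labelled training set does not fall below that of the supervised fit. Applied to a generative model, all these methods return a parameter value. Theorem 5 bounds what any such method can achieve, and Theorem 8 goes below that bound.

### 2.1 Estimators Outside The Model

In supervised density estimation it is well known that leaving a misspecified model can help. Mourtada and Gaïffas (2022) obtain excess risk of order $d/n$ in this way for several $d$-dimensional families. Feder and Polyanskiy (2021) and Vituri and Feder (2024, 2026) express misspecified minimax regret as a Bayes risk minus an average approximation error, and our lower bound starts from the same expression. A theme of these papers is that misspecification costs little. With unlabelled data we find that it changes the leading constant.

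Our construction borrows several ideas. Separate marginal and conditional parameters with a Gaussian coupling are due to Lasserre et al. (2006). Tilting a fitted density when its moments disagree with the data goes back to Takeuchi and Barron (1998); see also Kotłowski et al. (2010) and the two-stage method of Audibert (2007). We protect the tails with the envelope of Shtarkov (1987), and we use Le Cam's one-step method (see van der Vaart, 1998). Shrinkage between restricted and unrestricted estimators is studied under other criteria by Bickel (1984) and Armstrong et al. (2024). Our contributions are the optimal coupling, the constants it yields when $\lambda<1$, and the matching lower bounds.

## 3. Lower Bounds On Semi-Supervised Divergences

We first establish what no estimator can achieve. The least favourable distributions will also suggest the estimator of Section 4.

### 3.1 Notation And Conditions

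The label set is finite. The feature space has a countably generated $\sigma$-field and a $\sigma$-finite reference measure. Integrals include the sum over labels, $Pf$ is the expectation of $f$ under $P$, and $|\cdot|$ is the Euclidean norm.

**Condition 1** *The pairs $(x_i,y_i)$, $i\leq N$, are iid from $P$. We observe all the features and the first $n$ labels. Limits are taken as $n\to\infty$ with $n/N\to\lambda\in[0,1]$.*

If samples are labelled completely at random, this is the situation given the number of labels.

**Condition 2** *The set $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior. The densities $p_\theta(x,y)=p_\theta(x)p_\theta(y|x)$ are defined and positive for $\theta$ in a bounded open convex set $\Theta^+\supset\Theta$. Both $\log p_\theta(x)$ and $\log p_\theta(y|x)$ are three times continuously differentiable on $\Theta^+$, with partial derivatives of orders one to three bounded in absolute value by a finite function $M(x)\geq1$. The envelope $\bar p=\sup_{\theta\in\Theta^+}p_\theta$ satisfies $\int M^j\bar p<\infty$ for every $j$.*

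**Condition 3** *On $\Theta$, the map $\theta\mapsto P_\theta$ is one-to-one and the joint Fisher information $I(\theta)$ is positive definite.*

These conditions cover the model with one Gaussian per class used by Fox-Roberts and Rosten, provided the parameters are bounded and the variances and class probabilities stay away from zero. In that case $M$ is a polynomial in $|x|$ and $\bar p$ has Gaussian tails.

Fix $C\geq1$. The letter $c$ denotes positive constants that depend only on the model and $C$, and it may change from line to line. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in $P$ and $N$. Put

$$b=n^{1/100},\qquad B=\{x:M(x)\leq b\}.$$

Then $\int_{B^c}M^2\bar p$ is negligible by Markov's inequality.

#### 3.1.1 Divergences

An estimator $\hat P$ may return any distribution. It is *proper* if it always returns $P_{\hat\theta}$ with $\hat\theta\in\Theta$. We measure it by

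$$\mathcal R_C(\hat P)=\sup_{P:\,D^\star(P)<\infty}\big\{E\,KL(P\|\hat P)-C\,D^\star(P)\big\}.$$

Let $H(P,Q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, so that $H^2\leq KL$. We shall use

$$H(P_\theta,P_{\theta'})\geq|\theta-\theta'|/c\qquad(\theta,\theta'\in\Theta).\tag{4}$$

To see this, note that by Condition 2 the function $\sqrt{p_{\theta'}}-\sqrt{p_\theta}$ is within $c|\theta'-\theta|^2$ in $L^2$ of $\frac12\sqrt{p_\theta}\,(\theta'-\theta)^\top\nabla\log p_\theta$. Positive definiteness of $I$ gives Equation (4) for nearby pairs. Identifiability and compactness give it for the rest.

### 3.2 Marginal And Conditional Information

Condition 2 allows differentiation under the integral. Under $P_\theta$, the two halves of

$$s_\theta=\big(\nabla\log p_\theta(y|x),\ \nabla\log p_\theta(x)\big)$$

are therefore centred and uncorrelated. Their covariance matrices $I_{Y|X}$ and $I_X$ are continuous in $\theta$, equal minus the corresponding expected Hessians, and sum to $I$.

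Let $\kappa_1(\theta),\dots,\kappa_d(\theta)\in[0,1]$ be the eigenvalues of $I^{-1}I_X$. The numbers $1-\kappa_j$ are the fractions of missing information that govern the EM algorithm (Dempster et al., 1977). Choose a matrix $S=S(\theta)$ with

$$S^\top I_XS=\operatorname{diag}(\kappa_j),\qquad S^\top I_{Y|X}S=\operatorname{diag}(1-\kappa_j).$$

Both $S$ and $S^{-1}$ are bounded on $\Theta$.

For $\kappa,\lambda\in[0,1]$ write

$$\bar\kappa=1-\kappa,\quad k=\kappa\bar\kappa,\quad\sigma=\kappa+\lambda\bar\kappa,\quad\rho=\sqrt{\kappa+\lambda^2\bar\kappa},$$

and, when $\sigma>0$, $\Gamma=\rho^2/\sigma^2$. Expanding shows that

$$\rho^2=\sigma^2+k(1-\lambda)^2,\qquad(1+\lambda)\sigma=\lambda+\rho^2,\qquad(\bar\kappa+\lambda\kappa)\sigma=\lambda+k(1-\lambda)^2.\tag{5}$$

In particular $\lambda\leq\sigma\leq\rho\leq1$. Our two constants are

$$\phi_C(\kappa,\lambda)=\frac\lambda\sigma+\sigma\big(\sqrt\Gamma-\sqrt C\big)_+^2,\qquad\phi^{\rm pr}_C(\kappa,\lambda)=\frac\lambda\sigma+\sigma\big(\sqrt{\Gamma-1}-\sqrt{C-1}\big)_+^2,\tag{6}$$

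both defined as $1$ at $\kappa=\lambda=0$. Completing the square and using Equation (5) gives

$$\phi_C(\kappa,\lambda)=\min_{0\leq t\leq\sqrt C}\big(1+\lambda-2\rho t+\sigma t^2\big),\tag{7}$$

so $\phi_C$ is continuous on $[0,1]^2$. At $\lambda=0$ the two constants are $(1-\sqrt{C\kappa})_+^2$ and $(\sqrt{\bar\kappa}-\sqrt{(C-1)\kappa})_+^2$. Thus $\phi_C^{\rm pr}$ is continuous in $\kappa$ for each $\lambda$. Finally, let

$$\Phi_C(\theta,\lambda)=\sum_{j=1}^d\phi_C(\kappa_j(\theta),\lambda),\qquad\Phi^{\rm pr}_C(\theta,\lambda)=\sum_{j=1}^d\phi^{\rm pr}_C(\kappa_j(\theta),\lambda).$$

### 3.3 Local Bounds

Given a base point $\theta\in\Theta$ and $w=(\alpha,\beta)\in\mathbb R^{2d}$, define the *hybrid* density

$$q_w(x,y)=p_{\theta+S\alpha}(y|x)\,p_{\theta+S\beta}(x),\tag{8}$$

provided both parameters lie in $\Theta^+$. Let $Q^n_z$ be the distribution with density $q_{z/\sqrt n}$. For $z=(\alpha,\beta)$ put

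$$\|z\|_*^2=\sum_j(\bar\kappa_j\alpha_j^2+\kappa_j\beta_j^2),\qquad u_j(z)=\bar\kappa_j\alpha_j+\kappa_j\beta_j,\qquad\Lambda(z)=\sum_jk_j(\alpha_j-\beta_j)^2.$$

**Lemma 4** *Let the base point be interior to $\Theta$, and let $\mathcal Z\subset\mathbb R^{2d}$ be compact. The following hold for $z\in\mathcal Z$, with $o(1)$ terms that do not depend on $z$, $\pi$ or $\theta'$.*

*(a) $2nD^\star(Q_z^n)\leq\Lambda(z)+o(1)$.*

*(b) For every probability measure $\pi$ on $\mathcal Z$, with mean $\bar z$,*

$$2n\,KL\Big(Q_z^n\,\Big\|\int Q^n_{z'}\,d\pi(z')\Big)\geq\|z-\bar z\|_*^2-o(1).$$

*(c) There are maps $U_n:\Theta\to\mathbb R^d$ such that, for every $\theta'\in\Theta$,*

$$2n\,KL(Q_z^n\|P_{\theta'})\geq|u(z)-U_n(\theta')|^2+\Lambda(z)-o(1).$$

**Proof** Expand $\log q_{z'/\sqrt n}$ about $z$. Under $Q_z^n$ the linear term has mean zero and the cubic remainder has mean $O(n^{-3/2})$. Every hybrid is bounded by $\sum_y\bar p(x,y)$, so dominated convergence applies to the expected Hessian. Hence, uniformly on compact sets,

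$$2n\,KL(Q_z^n\|Q^n_{z'})=\|z-z'\|_*^2+o(1).\tag{9}$$

Also, for $u'\in\mathbb R^d$,

$$\|z-(u',u')\|_*^2=|u(z)-u'|^2+\Lambda(z).\tag{10}$$

For large $n$ the distribution $Q^n_{(u(z),u(z))}$ belongs to the model, which proves (a).

For (b), let $s$ be the score of the family (8) at $w=0$. It satisfies $P_\theta[(z^\top s)^2]=\|z\|_*^2$. On $B$,

$$q_{z/\sqrt n}/p_\theta=1+z^\top s/\sqrt n+O(b^2/n),$$

and the mixture has the same expansion with $\bar z$ in place of $z$. The divergence between densities $p$ and $q$ is the integral of $p\log(p/q)-p+q$, which is at least $(p-q)^2/(2\max(p,q))$. Integrating over $B$ alone bounds the left side of (b) below by

$$(1-o(1))\,P_\theta\Big[1_B\big((z-\bar z)^\top s+O(b^2/\sqrt n)\big)^2\Big]=\|z-\bar z\|_*^2+o(1).$$

For (c), write $\theta'=\theta+Su'/\sqrt n$. By Equation (9), $H(Q_z^n,P_\theta)=O(n^{-1/2})$. By Equation (4) and the triangle inequality, there is a fixed $L$ such that $|u'|>L$ implies $2n\,KL(Q_z^n\|P_{\theta'})\geq\|z\|_*^2$ for all $z\in\mathcal Z$ and all large $n$. Set $U_n(\theta')=0$ in this case and $U_n(\theta')=u'$ otherwise. Equations (9) and (10) now give (c). ■

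### 3.4 Global Bounds

**Theorem 5** *Under Conditions 1 to 3, every sequence of estimators satisfies*

$$\liminf\,2n\,\mathcal R_C(\hat P)\geq\max_{\theta\in\Theta}\Phi_C(\theta,\lambda),$$

*and every sequence of proper estimators satisfies*

$$\liminf\,2n\,\mathcal R_C(\hat P)\geq\max_{\theta\in\Theta}\Phi^{\rm pr}_C(\theta,\lambda).$$

**Proof** By continuity it suffices to prove both bounds at a fixed interior $\theta$. We draw $z$ from a compactly supported prior and take $P=Q_z^n$.

The Bayes estimator for KL loss is the posterior mixture of the $Q_z^n$ (Aitchison, 1975). Writing $\hat z$ for the posterior mean, Lemma 4(a) and (b) give

$$2n\,\mathcal R_C(\hat P)\geq E\|z-\hat z\|_*^2-C\,E\Lambda(z)-o(1).\tag{11}$$

For a proper estimator, (a) and (c) give

$$2n\,\mathcal R_C(\hat P)\geq E|u(z)-U_n(\hat\theta)|^2-(C-1)E\Lambda(z)-o(1).\tag{12}$$

We use the van Trees inequality (Gill and Levit, 1995). Suppose the prior has a compactly supported, continuously differentiable density with finite Fisher information matrix $J$, and the data have a smooth likelihood with information $\mathcal I_n(z)$. Then any estimator of $a^\top z$ has average squared error at least $a^\top(E\mathcal I_n(z)+J)^{-1}a$. Condition 2 supplies the required smoothness and domination.

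Suppose first that $\lambda>0$. Uniformly on compact sets, $\mathcal I_n(z)$ tends to the diagonal matrix with entries $\bar\kappa_j$ for $\alpha_j$ and $\kappa_j/\lambda$ for $\beta_j$. Fix $g_1,\dots,g_d,T>0$ and let

$$\beta_j=\sqrt T\,\xi_j,\qquad\alpha_j=\beta_j+\sqrt{g_j}\,\xi'_j.$$

Here the $\xi_j$ and $\xi_j'$ are independent, smoothly truncated standard Gaussians whose second moment and Fisher information are within $\epsilon$ of $1$. Let $n\to\infty$, then $\epsilon\to0$, then $T\to\infty$. We obtain $E\Lambda(z)\to\sum_jk_jg_j$. Dropping the index $j$, the block of $(E\mathcal I_n+J)^{-1}$ belonging to $(\alpha_j,\beta_j)$ tends to

$$V=\begin{pmatrix}\bar\kappa+1/g&-1/g\\-1/g&\kappa/\lambda+1/g\end{pmatrix}^{-1}=\frac1\omega\begin{pmatrix}\lambda+\kappa g&\lambda\\\lambda&\lambda(1+\bar\kappa g)\end{pmatrix},\qquad\omega=\sigma+kg.\tag{13}$$

Put $\chi=\omega/\sigma$. By Equation (5), the contribution of this direction to Equation (11) is at least

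$$\bar\kappa V_{11}+\kappa V_{22}-Ckg=1+\lambda-\frac{\rho^2}\omega-C(\omega-\sigma)=\frac\lambda\sigma+\sigma\Big[\Gamma\Big(1-\frac1\chi\Big)-C(\chi-1)\Big].$$

Taking $a=(\bar\kappa,\kappa)$, its contribution to Equation (12) is at least

$$\frac{\lambda+kg(\bar\kappa+\lambda\kappa)}\omega-(C-1)kg=\frac\lambda\sigma+\sigma\Big[(\Gamma-1)\Big(1-\frac1\chi\Big)-(C-1)(\chi-1)\Big].$$

If $k>0$, then $\chi$ ranges over $(1,\infty)$ as $g$ varies. For $A,A'\geq0$,

$$\sup_{\chi>1}\big[A(1-1/\chi)-A'(\chi-1)\big]=(\sqrt A-\sqrt{A'})_+^2,$$

so the suprema of the two contributions are $\phi_C$ and $\phi_C^{\rm pr}$. If $k=0$, then $\chi=\Gamma=1$, and both contributions equal $\lambda/\sigma$, as required.

If $\lambda=0$, fix $\beta=0$ and put the prior on $\alpha$ alone. The law of the features then does not depend on the unknown parameter. The same argument gives $V_{11}=g/(1+\bar\kappa g)$, with the other entries zero. For $\kappa>0$ this is the last matrix in Equation (13) at $\lambda=0$, and the calculation is unchanged. For $\kappa=0$ both contributions are $g/(1+g)$, whose supremum is $1$. ■

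**Remark 6** *By Equation (5), $\phi_1^{\rm pr}=1-\kappa+\lambda\kappa$, so $\Phi_1^{\rm pr}=\operatorname{tr}(I\Sigma)$ with $\Sigma=I^{-1}(I_{Y|X}+\lambda I_X)I^{-1}$. At an interior point of the model, $\Sigma$ is the usual sandwich covariance of the maximiser of Equation (2). It is also the efficiency bound of Xu et al. (2025, Theorems 3.1 and 4.1) for the best-fitting parameter.*

### 3.5 Summary

Three constants are attached to each parameter direction.

- If the model is known to be correct, the information in the data is $nI_{Y|X}+NI_X$, and for $\lambda>0$ the efficient constant is $\lambda/\sigma$.
- An estimator with bias factor $1$ pays at least $\lambda/\sigma+\sigma(\sqrt\Gamma-1)^2$.
- A proper estimator with bias factor $1$ pays at least $\lambda/\sigma+\sigma(\Gamma-1)$.

The three coincide when every sample is labelled. They are strictly increasing in the order listed when $\lambda<1$ and $0<\kappa<1$.

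## 4. Optimal Generative Semi-Supervised Learning

We now attain the first bound of Theorem 5, uniformly over all distributions.

### 4.1 Estimator Bias And Variance

The prior used above suggests fitting a hybrid by maximum likelihood, with the penalty $n(\alpha_j-\beta_j)^2/(2g_j)$ in direction $j$. We analyse the quadratic version of this problem in a single direction.

Let $\kappa\in[0,1]$ and $0<\eta\leq\lambda\leq1$. Define

$$g_0=\begin{cases}(\rho/\sqrt C-\sigma)_+/k,&k>0,\\(1-\lambda)^2/(2\sigma),&k=0,\end{cases}\qquad g=g_0+\eta,\qquad\omega=\sigma+kg.$$

The small addition $\eta$ will absorb the errors of the quadratic approximation. Given a mean conditional score $\mu$ and a mean marginal score $\nu$, set

$$\alpha=\frac{(\lambda+\kappa g)\mu+\nu}\omega,\qquad\beta=\frac{\lambda\mu+(1+\bar\kappa g)\nu}\omega.\tag{14}$$

By Equation (5), $g_0\leq(1-\lambda)^2/(\rho+\sigma)\leq1/(2\lambda)$. Since $\omega\geq\lambda$, the coefficients in Equation (14) are at most $c/\lambda^2$.

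**Lemma 7** *Let $F(a,a')=-\mu a-\nu a'+\frac12\bar\kappa a^2+\frac12\kappa a'^2$, $v=\mu+\nu$ and $h=\kappa\mu-\bar\kappa\nu$.*

*(a) There is $\zeta\in[0,c/\lambda^2]$ such that $(\alpha',\beta')=(v+\zeta\kappa h,\ v-\zeta\bar\kappa h)$ satisfies*

$$\big[2F(\alpha,\beta)+v^2\big]+(C-1)\big[2F(\alpha',\beta')+v^2\big]\leq-\eta h^2.$$

*(b) If $\mu$ and $\nu$ in Equation (14) are uncorrelated random variables with variances $\bar\kappa$ and $\lambda\kappa$, then*

$$\bar\kappa\operatorname{Var}\alpha+\kappa\operatorname{Var}\beta\leq\phi_C(\kappa,\lambda)+C\eta.$$

**Proof** Let $\omega_0=\sigma+kg_0=\max(\sigma,\rho/\sqrt C)$, so that $\omega_0\leq\rho$.

Since $\mu=\bar\kappa v+h$ and $\nu=\kappa v-h$, for any $e$ and $e'$ we have

$$2F(v+e,v+e')+v^2=-2h(e-e')+\bar\kappa e^2+\kappa e'^2.\tag{15}$$

Equation (14) corresponds to $e=(\kappa g-1+\lambda)h/\omega$ and $e'=-(\bar\kappa g+1-\lambda)h/\omega$. Therefore

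$$2F(\alpha,\beta)+v^2=\psi(g)h^2,\qquad\psi(g)=\frac{(1-\lambda)^2-2\sigma g-kg^2}{(\sigma+kg)^2}.$$

By Equation (5), $k\psi(g)=\rho^2/\omega^2-1$ and $\psi'(g)=-2\rho^2/\omega^3$. On $[g_0,g_0+\eta]$ we have $\omega\leq\rho+\eta/4\leq5\rho/4$, so $\psi'\leq-2(4/5)^3<-1$ there. Hence $\psi(g)\leq\psi(g_0)-\eta$.

Equation (15) also gives $2F(\alpha',\beta')+v^2=-(2\zeta-k\zeta^2)h^2$. To prove (a) it remains to solve

$$(C-1)(2\zeta-k\zeta^2)=\psi(g_0).$$

If $C=1$ or $k=0$, then $\psi(g_0)=0$ and we take $\zeta=0$. Otherwise put $\ell=\psi(g_0)/(C-1)$. From $\rho/\sqrt C\leq\omega_0\leq\rho$ we obtain $0\leq k\ell\leq1$. Thus $\zeta=\ell/(1+\sqrt{1-k\ell})$ is a solution, and $\zeta\leq\psi(0)/(C-1)\leq1/((C-1)\lambda^2)$.

For (b), note that $\bar\kappa(\lambda+\kappa g)=\omega-\kappa$ and $\kappa(1+\bar\kappa g)=\omega-\lambda\bar\kappa$. With $t=\rho/\omega$, this gives

$$\bar\kappa\operatorname{Var}\alpha+\kappa\operatorname{Var}\beta=\frac{(\omega-\kappa)^2+\lambda k+\lambda^2k+\lambda(\omega-\lambda\bar\kappa)^2}{\omega^2}=1+\lambda-2\rho t+\sigma t^2.$$

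The minimum in Equation (7) is attained at $t_0=\min(\sqrt C,\rho/\sigma)=\rho/\omega_0$. Since $0\leq t\leq t_0$, the excess over that minimum is at most $2\rho(t_0-t)=2tt_0k\eta\leq C\eta$. ■

### 4.2 Construction Of The Estimator

Lemma 7 is useful only when certain moments of $P$ are close to those of the model. We therefore test these moments. If one of them is wrong, we use the discrepancy to improve on the whole model. For large $n$ put

$$\eta=\frac1{\log n},\qquad m=\lceil\eta n\rceil,\qquad\lambda_n=\max(n/N,\eta),\qquad\delta=n^{-1/5}.$$

Let $A_1,A_2,\dots$ enumerate an algebra generating the $\sigma$-field of the pairs $(x,y)$. Let $\mathcal F$ consist of the following functions, each multiplied by $1_B$, for $\theta,\theta'\in\Theta$:

- the log ratios $\log(p_\theta/p_{\theta'})$;
- the entries of $s_\theta$, $s_\theta s_\theta^\top$, $\nabla^2\log p_\theta(y|x)$ and $\nabla^2\log p_\theta(x)$;
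- the indicators of $A_1,\dots,A_n$.

All of them are bounded by $c_1b^2$, where $c_1=\max(1,\sqrt d\operatorname{diam}\Theta)$. Let $\mathbb P_m$ be the empirical distribution of the first $m$ labelled samples.

**Step 1 (pilot).** Let $\tilde\theta$ maximise $\mathbb P_m[1_B\log p_\theta]$ over $\Theta$. From now on $S$, the $\kappa_j$ and the hybrids $q_w$ refer to the base point $\tilde\theta$.

**Step 2 (test).** The test *rejects* if $\max_{f\in\mathcal F}|\mathbb P_mf-P_{\tilde\theta}f|>\delta$. In that case take a maximiser $f$, change its sign if necessary so that $\mathbb P_mf>P_{\tilde\theta}f$, and set

$$\hat q=p_{\tilde\theta}\big(1+\tau(f-P_{\tilde\theta}f)\big),\qquad\tau=\frac\delta{16c_1^2b^4}.$$

This is a density, because $|\tau(f-P_{\tilde\theta}f)|\leq1/2$.

**Step 3 (coupled update).** If the test accepts, compute

$$\hat\mu=\frac{S^\top}{n-m}\sum_{i=m+1}^n1_B(x_i)\nabla\log p_{\tilde\theta}(y_i|x_i),\qquad\hat\nu=\frac{S^\top}{N-m}\sum_{i=m+1}^N1_B(x_i)\nabla\log p_{\tilde\theta}(x_i).$$

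Apply Equation (14) to each $(\hat\mu_j,\hat\nu_j)$, with parameters $(\kappa_j,\lambda_n,\eta)$, to obtain $\hat w=(\hat\alpha,\hat\beta)$. Set $\hat q=q_{\hat w}$ if this hybrid is defined, and $\hat q=p_{\tilde\theta}$ otherwise.

**Step 4 (tails).** For any density $q$ let

$$q^\dagger=(q+2\bar p\,1_{B^c})/Z,\qquad Z=1+2\int_{B^c}\bar p.$$

The estimator $\hat P_C$ has density $\hat q^\dagger$.

The maxima above are of continuous functions on compact sets. We make all choices, including that of $S$, measurably.

### 4.3 Global Optimality

**Theorem 8** *Under Conditions 1 to 3, for every $C\geq1$ the estimator $\hat P_C$ has the following properties.*

*(a) With an $o(1)$ term that does not depend on $P$, every distribution $P$ satisfies*

$$E\,KL(P\|\hat P_C)\leq C\,D^\star(P)+\frac{\max_{\theta\in\Theta}\Phi_C(\theta,\lambda)+o(1)}{2n}.$$

*(b) If $P=P_\theta$ with $\theta\in\Theta$, then $\limsup\,2n\,E\,KL(P\|\hat P_C)\leq\Phi_C(\theta,\lambda)$.*

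*(c) If $P$ is a fixed distribution outside the model and $D^\star(P)<\infty$, then $E\,KL(P\|\hat P_C)<D^\star(P)$ for all large $n$.*

**Proof** We may assume that $D^\star=D^\star(P)$ is finite. Except in the proof of (c), "large $n$" means beyond a threshold depending only on the model and $C$.

*Removing the tails.* Define

$$R(q)=P\big[1_B\log(p_{\tilde\theta}/q)\big],\qquad R^\star=\min_{\theta\in\Theta}R(p_\theta)\leq0.$$

On $B$ we have $\log(p_\theta/q^\dagger)=\log(p_\theta/q)+\log Z$. Off $B$ we have $\log(p_\theta/q^\dagger)\leq\log Z-\log2$. Integrate against $P$, add $KL(P\|P_\theta)$, and take the infimum over $\theta$. For every hybrid or tilted density $q$ this gives

$$0\leq KL(P\|q^\dagger)\leq D^\star+R(q)-R^\star-P(B^c)\log2+\log Z.\tag{16}$$

The term $\log Z$ is negligible. The mean value theorem and the bound on the tilt give $|R(\hat q)|+|R^\star|\leq cb$. Hence, whatever the data,

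$$KL(P\|\hat P_C)-CD^\star\leq KL(P\|\hat P_C)-D^\star\leq cb.\tag{17}$$

*The pilot sample.* Put $r=n^{-47/100}$, and let $G$ be the event that $|\mathbb P_mf-Pf|\leq r$ for all $f\in\mathcal F$. The parametrised members of $\mathcal F$ are $cb^2$-Lipschitz in their parameters for the supremum norm. So $\mathcal F$ has an $r/4$-net of size at most $n^c$, and Hoeffding's inequality gives

$$\Pr(G^c)\leq2n^c\exp\big(-mr^2/(cb^4)\big).$$

This is negligible because $mr^2/b^4\geq\eta n^{1/50}$. By Equation (17), $G^c$ adds a negligible amount to our upper bounds. We now condition on a pilot sample in $G$.

*The test rejects.* By the definition of $\tilde\theta$, $\mathbb P_m[1_B\log(p_\theta/p_{\tilde\theta})]\leq0$ for every $\theta\in\Theta$. Hence $-R^\star\leq r$.

Let $f_0=f-P_{\tilde\theta}f$. Then $Pf_0\geq\delta-r\geq\delta/2$ and $|f_0|\leq2c_1b^2$. We use $\log(1+\tau f_0)\leq\log2$ off $B$, and then $\log(1+a)\geq a-a^2$ for $|a|\leq1/2$:

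$$R(\hat q)-P(B^c)\log2\leq-P\log(1+\tau f_0)\leq-\frac{\tau\delta}2+4\tau^2c_1^2b^4=-\frac{\tau\delta}4.$$

The quantity $\tau\delta=n^{-44/100}/(16c_1^2)$ is of larger order than $r$. For large $n$, Equation (16) therefore gives

$$KL(P\|\hat P_C)\leq D^\star-\tau\delta/8.\tag{18}$$

*The test accepts: moments.* Now $|Pf-P_{\tilde\theta}f|\leq2\delta$ for all $f\in\mathcal F$. Removing the factor $1_B$ changes $P_{\tilde\theta}f$ negligibly.

Let $\mu$ and $\nu$ be the conditional means of $\hat\mu$ and $\hat\nu$. Define the vectors $v$ and $h$ coordinatewise as in Lemma 7, and let $F(w)$ be the sum over $j$ of the quadratics in that lemma. The scores in $\mathcal F$ give $|\mu|+|\nu|\leq c\delta$. Their products, together with $(n-m)/(N-m)\leq\lambda_n$, give

$$\operatorname{Var}\hat\mu_j\leq\frac{\bar\kappa_j+c\delta}{n-m},\qquad\operatorname{Var}\hat\nu_j\leq\frac{\lambda_n\kappa_j+c\delta}{n-m},\qquad|\operatorname{Cov}(\hat\mu_j,\hat\nu_j)|\leq\frac{c\delta}{n-m}.\tag{19}$$

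The Hessians in $\mathcal F$ and Taylor's theorem give

$$|R(q_w)-F(w)|\leq c(\delta+b|w|)|w|^2\tag{20}$$

whenever $q_w$ is defined.

*The test accepts: the best member of the model.* Let $\theta^\circ=\tilde\theta+Su$ attain $R^\star$. The log ratios in $\mathcal F$ give

$$0\geq R^\star\geq KL(P_{\tilde\theta}\|P_{\theta^\circ})-3\delta,$$

so $|u|\leq c\sqrt\delta$ by Equation (4). We have $F(u,u)=-v^\top u+\frac12|u|^2$ and $b\sqrt\delta\to0$. Equation (20) then implies $0\geq-v^\top u+\frac14|u|^2$ for large $n$.

Since $\Theta$ is convex, optimality of $\tilde\theta$ gives $\mathbb P_m[1_B\nabla\log p_{\tilde\theta}]^\top Su\leq0$. On $G$ this implies $v^\top u\leq cr|u|$, and hence $|u|\leq cr$. Using Equation (20) once more, with $br\leq\delta$,

$$R^\star\geq-\tfrac12|v|^2+\tfrac12|v-u|^2-c\delta r^2.\tag{21}$$

*The test accepts: the coupled update.* Put $\Delta^2=|v-u|^2+|h|^2$, so that $\Delta\leq c\delta$ and $|\mu|+|\nu|\leq c(\Delta+r)$. Let $w'$ be given coordinatewise by Lemma 7(a). Let $G'$ be the event that $|\hat\mu-\mu|+|\hat\nu-\nu|\leq r$. By Hoeffding's inequality its complement has negligible probability.

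On $G'$, both $|\hat w|$ and $|w'|$ are at most $c\eta^{-2}(\Delta+r)\leq c\eta^{-2}\delta$. For large $n$ both hybrids are therefore defined, and for each of them the error in Equation (20) is at most

$$cb\delta\eta^{-6}(\Delta^2+r^2)\leq\varepsilon(\Delta^2+r^2),\qquad\varepsilon=n^{-18/100}.$$

Apply Equation (16) to $q_{\hat w}$ to bound $KL(P\|\hat P_C)-D^\star$. Applied to $q_{w'}$, it gives $-D^\star\leq R(q_{w'})-R^\star+\log Z$. Add $C-1$ times the second inequality to the first, and use Equation (21). On $G'$ we obtain

$$\begin{aligned}KL(P\|\hat P_C)-CD^\star\leq{}&\big[F(\hat w)+\tfrac12|v|^2\big]+(C-1)\big[F(w')+\tfrac12|v|^2\big]\\&-\tfrac C2|v-u|^2+c\varepsilon(\Delta^2+r^2).\end{aligned}\tag{22}$$

Off $G'$, the left side is at most $cb$ and the right side is bounded in absolute value by a power of $n$. So Equation (22) holds in conditional expectation, up to a negligible term.

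As $F$ is quadratic,

$$EF(\hat w)=F(E\hat w)+\tfrac12\sum_j\big(\bar\kappa_j\operatorname{Var}\hat\alpha_j+\kappa_j\operatorname{Var}\hat\beta_j\big).$$

By linearity, $E\hat w$ is given by Equation (14) at $(\mu,\nu)$. We apply Lemma 7(a) to the terms at $E\hat w$ and $w'$. We apply Lemma 7(b) and Equation (19) to the variances, where the $c\delta$ terms contribute at most $c\delta\eta^{-4}/(n-m)$. This yields

$$E\big[KL(P\|\hat P_C)\,\big|\,\text{pilot}\big]-CD^\star\leq\frac{\Phi_C(\tilde\theta,\lambda_n)+c\eta}{2(n-m)}-\Big(\frac\eta2-c\varepsilon\Big)\Delta^2+c\varepsilon r^2.\tag{23}$$

For large $n$ the term in $\Delta^2$ is non-positive. Also $\varepsilon r^2=n^{-112/100}=o(1/n)$.

*Conclusion.* Average Equations (18) and (23) over the pilot sample. Since $m/n\to0$, $\lambda_n\to\lambda$, and $\Phi_C$ is uniformly continuous, we obtain (a).

If $P=P_\theta$, then on $G$ we have $P_\theta[1_B\log(p_\theta/p_{\tilde\theta})]\leq r$. Hence $KL(P_\theta\|P_{\tilde\theta})\leq2r$, and $|\tilde\theta-\theta|\leq c\sqrt r$ by Equation (4). The same averaging gives (b).

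If $P$ is outside the model, then for each $\theta\in\Theta$ some $A_i$ has $P(A_i)\neq P_\theta(A_i)$. By continuity and compactness there is a finite $i_0$ with

$$\min_{\theta\in\Theta}\max_{i\leq i_0}|P(A_i)-P_\theta(A_i)|>0.$$

Both $P(B^c)$ and $\sup_\theta P_\theta(B^c)$ tend to zero. So for large $n$ the test rejects everywhere on $G$, and Equations (17) and (18) give (c). ■

**Corollary 9** *Under Conditions 1 to 3, for every $C\geq1$,*

$$\lim\,2n\inf_{\hat P}\mathcal R_C(\hat P)=\max_{\theta\in\Theta}\Phi_C(\theta,\lambda).$$

*Moreover:*

*(a) Suppose that $\lambda<1$ and that at each $\theta$ some $\kappa_j(\theta)$ lies in $(0,1)$. For $C=1$, this limit is strictly smaller than $\liminf 2n\,\mathcal R_1(\hat P)$ for every sequence of proper estimators, including the maximiser of Equation (2).*

*(b) If $\lambda>0$ and $C=(1+\lambda)^2/(4\lambda)$, then at every $\theta$*

$$\Phi_C(\theta,\lambda)=\lambda\operatorname{tr}\big[I(I_X+\lambda I_{Y|X})^{-1}\big],$$

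*which is the efficient constant for a model known to be correct.*

**Proof** The limit follows from Theorems 5 and 8(a). For (a), Equation (6) gives $\phi_1^{\rm pr}-\phi_1=2(\rho-\sigma)$. By Equation (5) this is non-negative, and it is positive when $k>0$ and $\lambda<1$. Apply this at a maximiser of $\Phi_1$.

For (b), the arithmetic-geometric mean inequality gives $\sigma^2\geq4\lambda k$. Hence

$$\Gamma=1+\frac{k(1-\lambda)^2}{\sigma^2}\leq\frac{(1+\lambda)^2}{4\lambda},\tag{24}$$

with equality at $\kappa=\lambda/(1+\lambda)$. Thus $\phi_C=\lambda/\sigma$, and summing over the directions gives the trace. ■

Part (a) improves on the reweighting of Fox-Roberts and Rosten: the bias factor stays at $1$ and the estimation error falls to its minimum. Part (b) complements their bound for maximum likelihood. Our estimator matches the efficiency of ML under a correct model, and its bias factor is smaller than $1/\lambda$ by a ratio that tends to $4$ as $\lambda\to0$. Equation (24) is the Kantorovich inequality, which is familiar from the efficiency of least squares (Bloomfield and Watson, 1975).

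## 5. A Worked Example

Let $Y$ be Bernoulli with unknown mean $\theta\in[1/3,2/3]$. Given $Y$, let $X$ be Gaussian with mean $aY$ and variance $1$, where $a\geq0$ is known. Conditions 2 and 3 hold with $M$ constant. The marginal score is the conditional mean of the joint score, so

$$\kappa(\theta)=\operatorname{Var}(E[Y|X])/\operatorname{Var}(Y).$$

The minimum $\kappa_{\min}$ over $\theta$ is continuous in $a$ and vanishes at $a=0$. Predicting $Y$ by $X/a$ shows that $\kappa_{\min}\geq1-9/(2a^2)$. It therefore takes every value in $(0,1)$.

The three constants of Section 3.5 are non-increasing in $\kappa$. For $\phi_1=1+\lambda-2\rho+\sigma$ this follows from $\partial_\kappa\phi_1=(1-\lambda)(1-(1+\lambda)/\rho)\leq0$. Their maxima over $\Theta$ are thus their values at $\kappa_{\min}$, some of which are shown in Table 1.

| $\kappa_{\min}$ | $\lambda$ | Model known to be correct | $\hat P_1$, any distribution | Proper estimators, lower bound |
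|---|---|---|---|---|
| 0.5 | 0.1 | 0.182 | 0.229 | 0.550 |
| 0.5 | 0 | 0 | 0.086 | 0.500 |
| 0.9 | 0.1 | 0.110 | 0.112 | 0.190 |
| 0.9 | 0.01 | 0.0111 | 0.0136 | 0.109 |
| 0.9 | 0 | 0 | 0.0026 | 0.100 |

Table 1: Limiting worst-case excess divergence, multiplied by $2n$, computed from Equation (6).

At $\lambda=0$ the ratio of the last two columns is $(1+\sqrt{\kappa_{\min}})/(1-\sqrt{\kappa_{\min}})$. It is about $38$ in the final row, and it grows without bound as the classes separate.

The example also shows that the factor in Corollary 9(b) is sharp. Given $0<\lambda<1$, choose $a$ so that $\kappa_{\min}=\lambda/(1+\lambda)$. Equality then holds in Equation (24) at a point where $\lambda/\sigma$ is largest. For any $C<(1+\lambda)^2/(4\lambda)$, Theorem 5 forces the constant $K$ in Equation (3) to exceed the worst-case efficient constant of the correct model.

## 6. Conclusions

For smooth generative models we have found the exact trade-off between bias and estimation error in semi-supervised learning, with no assumption on the underlying distribution. Removing the bias has a cost, but that cost can be far below the semiparametric efficiency bound. To reach it, the marginal and the conditional must be given different parameters.

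The results are asymptotic in $n$ for a fixed model, and they concern the joint divergence rather than the error rate. The thresholds in Section 4.2 were chosen to keep the proof short and have not been tuned or tested on data. Singular joint models and models of growing dimension remain open.
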